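# Finite length of the projected gradient method for quasiconvex multiobjective problems with Lipschitz gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected gradient method with Armijo search for quasiconvex multiobjective problems in $\mathbb R^n$. Assume that the gradients are Lipschitz continuous and that some feasible point dominates all the iterates, which is the standard hypothesis for convergence. We prove that the sequence then has finite length, for every choice of the parameters. It follows that, in each fixed dimension, only $O(1/\varepsilon)$ iterates fail to be $\varepsilon$-stationary, with a constant independent of the number of objectives. The smoothness assumption is exact: for every weaker modulus of continuity of the gradient, we construct a sequence of infinite length in the plane. We also give a pseudoconvex problem covered by the theorem whose weighted sums are either unbounded below or make the same algorithm oscillate.

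**Keywords:** Armijo search; Finite length; Iteration complexity; Multiobjective optimization; Quasi-Fejér sequences; Quasiconvex functions.

**Mathematics Subject Classification (2020):** 90C29, 90C26, 90C60, 65K05.

## 1 Introduction

A descent method for multiobjective optimization improves all the objectives at every step, without weights fixed in advance. The basic example is the steepest descent method of Fliege and Svaiter [1], extended to constrained problems by Graña Drummond and Iusem [2].

Such methods are attractive for quasiconvex objectives, whose weighted sums need not be quasiconvex. Bello Cruz, Lucambio Pérez and Melo [3] proved that the projected gradient method converges to a stationary point of a quasiconvex problem whenever the set $T$ of feasible points dominating all the iterates is nonempty. For one objective, see Kiwiel and Murty [4].

The argument of [3] makes the *squares* of the steps summable. It does not say whether the distance travelled is finite. Square summability is also available without quasiconvexity, and it gives the general bound of $O(\varepsilon^{-2})$ iterations for reaching an $\varepsilon$-stationary point. See [5, 6, 7], where faster rates are obtained for convex objectives.

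There are two established ways to prove finite length. The first uses a Kurdyka–Łojasiewicz inequality [8, 9], which can fail even for smooth convex functions [10]. The second uses self-contractedness: the distance to each point of a trajectory does not increase before that point is reached. Bounded self-contracted curves in $\mathbb R^n$, which include the bounded gradient *flow* trajectories of quasiconvex functions, have finite length [11, 12]. The closest results for algorithms are those of Böhm and Daniilidis [13] and of Gupta, Balakrishnan and Ramdas [14]. They show that gradient iterates for one *convex* function are self-contracted when the steps are at most $1/L$, where $L$ is the Lipschitz constant of the gradient. The paper [13] also treats proximal steps and a backtracking rule that enforces the descent lemma, and [14] treats separable quasiconvex functions.

Armijo sequences are not self-contracted in general. Daniilidis, Deville and Durand-Cartagena [15] proved finite length for bounded continuous curves satisfying the relaxed inequality
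$$\|z^j-z^l\|\le\|z^k-z^l\|+\lambda\|z^j-z^k\|\qquad(k\le j\le l)$$
with $\lambda<1/n$. But for $f(x)=x^2/2$ and any $q\in(0,1)$, suitable Armijo parameters generate $x^k=(-q)^k$, which requires $\lambda\ge 2q-1$.

In this paper we prove that quasiconvexity and Lipschitz gradients are enough. Let $v^k$ be the search direction, $\beta$ the step parameter and $\sigma$ the Armijo parameter. If $T\ne\emptyset$, then
$$\sum_k\|x^{k+1}-x^k\|\le\sum_k\|v^k\|\le K\big(\operatorname{dist}(x^0,T)+\|v^0\|\big),$$
where $K$ depends only on $n$, $\beta L$ and $\sigma$. To our knowledge, this is new for quasiconvex functions even with one objective and no constraints. It gives an $O(1/\varepsilon)$ iteration bound in every fixed dimension, and this order is attained already by convex functions of one variable. Our constant $K$ grows rapidly with $n$, so the bound is not dimension-free.

The main tool is a length bound for sequences that are quasi-Fejér with respect to their own future, with errors controlled by squared distances. Such a sequence may turn back sharply at any one scale. However, a short piece of it is almost monotone in the direction of any much longer chord that starts where the piece starts. This permits an induction on the number of nearly orthogonal directions in which a piece is almost monotone. Estimating length by projection onto a direction comes from [11, 12], and an induction over families of directions also appears in the work of Stepanov and Teplitskaya [16].

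The paper is organized as follows. Sections 2 and 3 fix the notation and recall the algorithm. Section 4 proves the length bound for quasi-Fejér sequences, and Section 5 applies it to the algorithm. Section 6 shows that the Lipschitz assumption cannot be weakened and compares the algorithm with the weighting method.

## 2 Basic definitions and preliminary material

We write $u\preceq u'$ when $u_i\le u'_i$ for all $i$, and $u\prec u'$ when all these inequalities are strict. Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ be continuously differentiable.

A point $x\in C$ is *weakly efficient* if no $y\in C$ satisfies $f(y)\prec f(x)$. It is *stationary* if no $y\in C$ satisfies $\langle\nabla f_i(x),y-x\rangle<0$ for all $i$.

We call $f$ *quasiconvex* if every $f_i$ has convex sublevel sets. In that case
$$f_i(y)\le f_i(x)\quad\Longrightarrow\quad\langle\nabla f_i(x),y-x\rangle\le0. \tag{1}$$
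The function $f_i$ is *pseudoconvex* if $f_i(y)<f_i(x)$ implies $\langle\nabla f_i(x),y-x\rangle<0$. Pseudoconvex functions are quasiconvex.

If $\nabla f_i$ is $L$-Lipschitz on $C$, then
$$|f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle|\le\tfrac L2\|y-x\|^2\qquad(x,y\in C). \tag{2}$$

The *length* of a sequence $\{x^k\}$ is $\sum_k\|x^{k+1}-x^k\|$.

## 3 Projected gradient algorithm

Fix $\beta>0$ and $\sigma\in(0,1)$. We use the algorithm exactly as it is stated in [3].

**Initialization.** Choose $x^0\in C$.

**Iterative step.** Let
$$v^k=\operatorname*{arg\,min}_{v\in C-x^k}\Big\{\tfrac12\|v\|^2+\beta\max_i\langle\nabla f_i(x^k),v\rangle\Big\}. \tag{3}$$
Stop if $v^k=0$. Otherwise let $\gamma_k$ be the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ such that
$$f_i(x^k+\gamma v^k)\le f_i(x^k)+\sigma\gamma\langle\nabla f_i(x^k),v^k\rangle\qquad(i=1,\dots,m), \tag{4}$$
and put $x^{k+1}=x^k+\gamma_kv^k$.

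The direction $v^k$ vanishes exactly when $x^k$ is stationary. We call $x^k$ *$\varepsilon$-stationary* if $\|v^k\|\le\varepsilon$. When $C=\mathbb R^n$, the number $\|v^k\|/\beta$ is the least norm of a convex combination of the gradients. If the algorithm stops, sums over $k$ are understood to be finite. Put
$$T=\{z\in C: f(z)\preceq f(x^k)\text{ for all }k\}.$$

**Proposition 1** ([3, Section 4]). *The iterates are feasible and $f(x^{k+1})\preceq f(x^k)$. If $f$ is quasiconvex, then $T\neq\emptyset$ if and only if $\{x^k\}$ is bounded. In that case $\{x^k\}$ converges to a stationary point, which is weakly efficient if the $f_i$ are pseudoconvex.*

## 4 The length of quasi-Fejér sequences

This section does not refer to the algorithm.

**Theorem 1.** *Let $A\ge1$ and $N\ge1$. Suppose that $z^0,\dots,z^N\in\mathbb R^n$ and $e_0,\dots,e_{N-1}>0$ satisfy, for all $0\le k<l\le N$,*
$$\|z^{k+1}-z^l\|^2\le\|z^k-z^l\|^2+e_k, \tag{5}$$
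$$E(k,l):=\sum_{j=k}^{l-1}e_j\le A\big(\|z^l-z^k\|^2+e_k\big). \tag{6}$$
*Then*
$$\sum_{k=0}^{N-1}\sqrt{e_k}\le K_0\big(\|z^N-z^0\|+\sqrt{e_0}\big),$$
*where $K_0\le(2nA)^{cn^2}$ and $c$ is an absolute constant.*

Intervals $[a,b]$ in this section are intervals of integers in $[0,N]$. Put $s_k=\sqrt{e_k}$, and measure the size of an interval by
$$\rho(a,b)=\max\big\{\operatorname{diam}\{z^a,\dots,z^b\},\ \sqrt{E(a,b)}\big\}.$$
This size is monotone under inclusion, and it is positive when $a<b$. Fix the constants
$$B=2\sqrt{1+A},\qquad \eta=\frac1{4Bn^2},\qquad M=\frac{4B}{\eta}=16B^2n^2,$$
and let $J$ be the least integer greater than $16B^2M^2+(1+8BM)^n$.

A unit vector $w$ is a *guide* for $[a,b]$ if
$$\langle z^j-z^k,w\rangle\ge-\eta\,\rho(k,j)\qquad\text{whenever }a\le k\le j\le b.$$
A guide for an interval is a guide for all its subintervals.

**Lemma 1.**

*i) If $k<l$, then $\rho(k,l)\le B(\|z^l-z^k\|+s_k)$.*

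*ii) If $a<b\le l$ and $\rho(a,l)\ge M\rho(a,b)$, then $\|z^l-z^a\|\ge\rho(a,l)/(2B)$, and $(z^l-z^a)/\|z^l-z^a\|$ is a guide for $[a,b]$.*

*Proof.* Summing (5) gives
$$\|z^j-z^l\|^2\le\|z^k-z^l\|^2+E(k,j)\qquad(k\le j\le l). \tag{7}$$
By (6), the right side is at most $(1+A)(\|z^l-z^k\|+s_k)^2$. This bounds the diameter as required in i), and (6) bounds $\sqrt{E(k,l)}$.

For ii), note that $s_a\le\rho(a,b)\le\rho(a,l)/(2B)$. Hence i) gives
$$\|z^l-z^a\|\ge\frac{\rho(a,l)}{2B}\ge\frac2\eta\,\rho(a,b).$$
Let $a\le k\le j\le b$. Expanding the left side of (7) yields $\langle z^j-z^k,z^l-z^k\rangle\ge-\frac12E(k,j)$. Therefore
$$\begin{aligned}\langle z^j-z^k,z^l-z^a\rangle&=\langle z^j-z^k,z^l-z^k\rangle+\langle z^j-z^k,z^k-z^a\rangle\\&\ge-\tfrac12\rho(k,j)^2-\rho(k,j)\rho(a,b)\\&\ge-2\rho(k,j)\rho(a,b)\ \ge\ -\eta\,\rho(k,j)\|z^l-z^a\|.\qquad\square\end{aligned}$$

The next lemma says that consecutive pieces cannot stay in a small region for long unless one of them shrinks.

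**Lemma 2.** *Let $p_0<p_1<\dots<p_J$, and suppose that $\rho(p_0,p_J)<M\rho(p_0,p_1)$. Then $\rho(p_j,p_{j+1})\le\frac12\rho(p_0,p_1)$ for some $0<j<J$.*

*Proof.* Put $\delta=\frac12\rho(p_0,p_1)$, and suppose that $\rho(p_j,p_{j+1})>\delta$ for all $0\le j<J$. Since $E(p_0,p_J)\le4M^2\delta^2$, at most $16B^2M^2$ of these indices satisfy $s_{p_j}\ge\delta/(2B)$.

If $j$ is one of the remaining indices and $j'>j$, Lemma 1 i) gives
$$\|z^{p_{j'}}-z^{p_j}\|\ge\rho(p_j,p_{j'})/B-s_{p_j}>\delta/(2B).$$
The remaining points are thus $\delta/(2B)$-separated, and they lie in a ball of radius $2M\delta$. By comparison of volumes there are at most $(1+8BM)^n$ of them. This contradicts the choice of $J$. $\square$

*Proof of Theorem 1.* An *$r$-frame* for an interval is a family of guides $w_1,\dots,w_r$ with $|\langle w_t,w_{t'}\rangle|<1/n$ for $t\ne t'$. Every interval has the empty $0$-frame. None has an $(n+1)$-frame, since its Gram matrix would be strictly diagonally dominant and hence invertible.

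Put $\Lambda_{n+1}=0$ and $\Lambda_r=JM^2(\Lambda_{r+1}+1)$. We prove by downward induction on $r$ that
$$\sum_{k=a}^{b-1}s_k\le\Lambda_r\,\rho(a,b)\qquad\text{whenever }[a,b]\text{ has an }r\text{-frame}. \tag{8}$$
The case $r=n+1$ is vacuous. Let $r\le n$ and $a<b$, and let $w_1,\dots,w_r$ be a frame for $[a,b]$.

*Step 1: a partition.* Put $p_0=a$. If $p_i<b$, let $p_{i+1}$ be the least $q\in(p_i,b]$ such that $[p_i,q]$ has no $(r+1)$-frame. If there is no such $q$, let $p_{i+1}=b$. This gives $a=p_0<\dots<p_I=b$. Write $\rho_i=\rho(p_i,p_{i+1})$.

The interval $[p_i,p_{i+1}-1]$ is a single point or has an $(r+1)$-frame, and $s_{p_{i+1}-1}\le\rho_i$. By the induction hypothesis,
$$\sum_{k=a}^{b-1}s_k\le(\Lambda_{r+1}+1)\sum_{i=0}^{I-1}\rho_i.$$
It remains to show that $\sum_i\rho_i\le JM^2\rho(a,b)$.

*Step 2: long chords advance in a common direction.* Call a pair $(i,j)$ with $0\le i<j\le I$ *long* if $\rho(p_i,p_j)\ge M\rho_i$. Put $u=w_1+\dots+w_r$, so that $\|u\|\le n$. We claim that every long pair satisfies
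$$\rho(p_i,p_j)\le4Bn\,\langle z^{p_j}-z^{p_i},u\rangle. \tag{9}$$

A long pair has $j\ge i+2$. Hence $[p_i,p_{i+1}]$ is not the last piece, and it has no $(r+1)$-frame. By Lemma 1 ii), the unit vector $w$ in the direction of $z^{p_j}-z^{p_i}$ is a guide for this piece, as are $w_1,\dots,w_r$. Consequently $|\langle w,w_t\rangle|\ge1/n$ for some $t$. In particular, long pairs do not exist when $r=0$.

On the other hand, each $w_t$ is a guide for $[a,b]$, so Lemma 1 ii) gives
$$\langle w,w_t\rangle\ge-\eta\,\frac{\rho(p_i,p_j)}{\|z^{p_j}-z^{p_i}\|}\ge-2B\eta=-\frac1{2n^2}\qquad(t=1,\dots,r).$$
Thus one of these inner products is at least $1/n$, and
$$\langle w,u\rangle\ge\frac1n-\frac{r-1}{2n^2}\ge\frac1{2n}.$$
Together with $\|z^{p_j}-z^{p_i}\|\ge\rho(p_i,p_j)/(2B)$, this proves (9).

*Step 3: grouping the pieces.* Start at $i=0$. As long as $i+J\le I$, make one of two moves.

* If $(i,i+J)$ is long, make a *long move* to $i+J$.
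* Otherwise, make a *short move* to an index $j\in(i,i+J)$ with $\rho_j\le\rho_i/2$. Such an index exists by Lemma 2.

The *cost* of a move from $i$ to $j$ is $\rho_i+\dots+\rho_{j-1}$. A short move from $i$ costs at most $JM\rho_i$. Since $\rho_i$ is at least halved by each short move, a run of consecutive short moves starting at $i$ costs at most $2JM\rho_i$.

A *block* is a long move together with the maximal, possibly empty, run of short moves that follows it. Suppose a block goes from $i$ to $j$. Then $j\ge i+J$, so $(i,j)$ is long. Every piece crossed by the block has size at most $\rho(p_i,p_j)$. The block therefore costs at most
$$(J+2JM)\,\rho(p_i,p_j)\le3JM\rho(p_i,p_j).$$
The blocks are consecutive, so the right sides of (9) telescope. Their total cost is at most
$$3JM\cdot4Bn\,\|u\|\,\rho(a,b)\le12JMBn^2\rho(a,b).$$

The run of short moves before the first block costs at most $2JM\rho(a,b)$. Fewer than $J$ pieces remain after the last move. Altogether,
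$$\sum_i\rho_i\le(12JMBn^2+2JM+J)\,\rho(a,b)\le JM^2\rho(a,b).$$
This proves (8).

Finally, apply (8) with $r=0$ and use Lemma 1 i). The theorem follows with $K_0=B\Lambda_0\le B(JM^2+1)^{n+1}$, which has the stated size. $\square$

## 5 Convergence analysis

Throughout this section $\{x^k\}$ is generated by the algorithm. In Lemmas 3 and 4, each $\nabla f_i$ is $L$-Lipschitz on $C$. Put
$$\kappa=\frac{1+\beta L}{1-\sigma},\qquad A=\frac{\kappa^2}{\sigma},\qquad\theta_k=-\beta\max_i\langle\nabla f_i(x^k),v^k\rangle.$$

As in [3, Lemma 2], the optimality condition for (3) provides weights $\lambda^k_i\ge0$ with sum one, supported on the indices attaining the maximum. The vector $g^k=\sum_i\lambda_i^k\nabla f_i(x^k)$ satisfies $\beta\langle g^k,v^k\rangle=-\theta_k$ and
$$\langle v^k+\beta g^k,\ z-x^k-v^k\rangle\ge0\qquad(z\in C). \tag{10}$$
Equivalently,
$$\langle v^k,z-x^k\rangle+\beta\langle g^k,z-x^k\rangle\ge\|v^k\|^2-\theta_k\qquad(z\in C). \tag{11}$$
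Taking $z=x^k$ shows that $\|v^k\|^2\le\theta_k$.

**Lemma 3.** *Suppose that $v^k\neq0$.*

*i) If $\gamma_k<1$, then $(1-\sigma)\theta_k<\beta L\gamma_k\|v^k\|^2$. In particular, $\theta_k\le\kappa\|v^k\|^2$.*

*ii) We have $\gamma_k\ge1/\kappa$, and $\beta\big(f_i(x^k)-f_i(x^{k+1})\big)\ge\sigma\theta_k/\kappa$ for all $i$.*

*iii) If $\gamma_k=1$, then $\theta_{k+1}\le\kappa^2\|v^k\|^2$.*

*Proof.* By (2), the test (4) holds whenever $\gamma\le1$ and $\frac12\beta L\gamma\|v^k\|^2\le(1-\sigma)\theta_k$. If $\gamma_k<1$, then $\gamma=2\gamma_k$ was rejected, which gives i). Item ii) follows from i), the inequality $\|v^k\|^2\le\theta_k$, and (4).

If $\gamma_k=1$, then (10) with $z=x^{k+1}+v^{k+1}$ reads $-\beta\langle g^k,v^{k+1}\rangle\le\langle v^k,v^{k+1}\rangle$. Hence
$$\theta_{k+1}\le-\beta\sum_i\lambda_i^k\langle\nabla f_i(x^{k+1}),v^{k+1}\rangle\le(1+\beta L)\|v^k\|\,\|v^{k+1}\|\le\kappa\|v^k\|\sqrt{\theta_{k+1}}.\qquad\square$$

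The first inequality of the next lemma is essentially the quasi-Fejér estimate of [3]. The second controls its accumulated errors by a squared distance. For this we evaluate the later decrease of all the objectives with the weights of the single iteration $k$.

**Lemma 4.** *Assume that $f$ is quasiconvex, and put $e_k=2\theta_k$. Let $k<l$, and let $z\in C$ satisfy $f(z)\preceq f(x^l)$. Then*
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+e_k, \tag{12}$$
$$\sum_{j=k}^{l-1}e_j\le A\big(\|z-x^k\|^2+e_k\big). \tag{13}$$
*If $C=\mathbb R^n$, then also $\|v^k\|\le A\|z-x^k\|$.*

*Proof.* Since $f(z)\preceq f(x^k)$, property (1) gives $\langle g^k,z-x^k\rangle\le0$. By (11), $\langle v^k,z-x^k\rangle\ge\|v^k\|^2-\theta_k$. Thus
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2\gamma_k\theta_k-\gamma_k(2-\gamma_k)\|v^k\|^2,$$
which implies (12).

Put $d=\|z-x^k\|$. Using Lemma 3 ii), then (2), and then (11), we obtain
$$\begin{aligned}\frac\sigma\kappa\sum_{j=k}^{l-1}\theta_j&\le\beta\sum_i\lambda_i^k\big(f_i(x^k)-f_i(z)\big)\\&\le-\beta\langle g^k,z-x^k\rangle+\tfrac12\beta Ld^2\\&\le\theta_k-\|v^k\|^2+\|v^k\|d+\tfrac12\beta Ld^2.\end{aligned} \tag{14}$$
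Since $\|v^k\|d-\|v^k\|^2\le d^2/4$, the last expression is at most $\theta_k+\frac12\kappa d^2$. This gives (13).

If $C=\mathbb R^n$, then $v^k=-\beta g^k$ and $\theta_k=\|v^k\|^2$. Either $\|v^k\|\le d$, or (14) yields $(\sigma/\kappa)\|v^k\|^2\le\kappa\|v^k\|d$. In both cases $\|v^k\|\le Ad$. $\square$

We can now prove the main result.

**Theorem 2.** *Assume that $f$ is quasiconvex and that each $\nabla f_i$ is $L$-Lipschitz on $C$. There is a constant*
$$K=K(n,\beta L,\sigma)\le\Big(\frac{2n(1+\beta L)}{\sigma(1-\sigma)}\Big)^{cn^2},$$
*with $c$ absolute, that has the following property. For every iterate $x^N$ with $N\ge1$, and every $z\in C$ with $f(z)\preceq f(x^N)$,*
$$\sum_{k=0}^{N-1}\|v^k\|\le K\big(\|z-x^0\|+\|v^0\|\big). \tag{15}$$
*In particular, if $T\neq\emptyset$, then*
$$\sum_k\|x^{k+1}-x^k\|\le\sum_k\|v^k\|\le K\big(\operatorname{dist}(x^0,T)+\|v^0\|\big). \tag{16}$$
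*When $C=\mathbb R^n$, the term $\|v^0\|$ can be omitted from both bounds.*

*Proof.* We may assume that $N\ge2$. Put $a=0$ if $\gamma_0<1$, and $a=1$ if $\gamma_0=1$. By Lemma 3,
$$\sqrt{e_a}\le\sqrt2\,\kappa\|v^0\|.$$

Lemma 4 with $z=x^l$ shows that $x^a,\dots,x^N$ and $e_a,\dots,e_{N-1}$ satisfy (5) and (6). Since $\|v^k\|\le\sqrt{e_k}$, Theorem 1 gives
$$\sum_{k=a}^{N-1}\|v^k\|\le K_0\big(\|x^N-x^a\|+\sqrt{e_a}\big).$$
Now apply Lemma 4 to the given point $z$. Summing (12) and using (13), we get
$$\|x^N-z\|^2\le(1+A)\big(\|x^a-z\|^2+e_a\big).$$
Hence
$$\|x^N-x^a\|\le2\sqrt{1+A}\,\big(\|x^a-z\|+\sqrt{e_a}\big).$$
Together with $\|x^a-z\|\le\|x^0-z\|+\|v^0\|$, these estimates prove (15).

Every $z\in T$ is admissible for all $N$, which gives (16). When $C=\mathbb R^n$, Lemma 4 gives $\|v^0\|\le A\|z-x^0\|$, and we enlarge $K$ by the factor $1+A$. $\square$

The constant $K$ does not depend on $m$, on $C$, or on the size of the gradients. Estimate (15) is informative even when $T=\emptyset$. With $z=x^N$, it bounds the distance travelled by a constant multiple of the net displacement plus $\|v^0\|$.

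For finite length alone, local regularity is enough.

**Corollary 1.** *Assume that $f$ is quasiconvex with locally Lipschitz gradients, for instance of class $C^2$. If $T\ne\emptyset$, then $\{x^k\}$ has finite length and converges to a stationary point. This point is weakly efficient if the $f_i$ are pseudoconvex.*

*Proof.* By Proposition 1, the sequence converges to a point $\bar x\in T$ with the stated optimality properties. The directions are bounded, because $\|v^k\|^2\le\theta_k\le\beta\|\nabla f_1(x^k)\|\,\|v^k\|$.

Intersect $C$ with a closed ball containing all the points $x^k$ and $x^k+v^k$. This does not change the sequence, and the gradients are Lipschitz on the new feasible set. Apply (15) with $z=\bar x$. $\square$

**Corollary 2.** *Under the assumptions of Theorem 2, suppose that $T\neq\emptyset$ and put $R=\operatorname{dist}(x^0,T)+\|v^0\|$. For every $\varepsilon>0$,*
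$$\#\{k:\|v^k\|>\varepsilon\}\le KR/\varepsilon.$$
*For a fixed problem and starting point, this number is $o(1/\varepsilon)$ as $\varepsilon\to0$. Each iteration tests at most $1+\log_2\kappa$ step sizes.*

*Proof.* The number in question is at most $\varepsilon^{-1}\sum_k\min\{\|v^k\|,\varepsilon\}$. By (16), the sum is at most $KR$, and it tends to zero with $\varepsilon$ by dominated convergence. The last assertion follows from Lemma 3 ii). $\square$

If $C$ is compact, then $T\ne\emptyset$ and $R\le2\operatorname{diam}C$, so the bound involves only the data of the problem.

The order $R/\varepsilon$ cannot be improved uniformly for this algorithm. Take $m=1$, $C=\mathbb R$, and the convex function whose derivative is $Lx$ truncated to $[-2\varepsilon/\beta,2\varepsilon/\beta]$. From a large $x^0>0$, the algorithm takes at least $x^0/(2\varepsilon)-1-1/(\beta L)$ steps with $\|v^k\|=2\varepsilon$.

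Some dependence of $K$ on $n$ is also unavoidable, since [14] gives a lower bound of order $\sqrt n$ for the length on convex quadratics. We do not claim that our dependence on $n$ is optimal.

## 6 Two examples

### 6.1 The Lipschitz assumption cannot be weakened

Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, and suppose that $\|\nabla f_i(p)-\nabla f_i(p')\|\le\omega(\|p-p'\|)$. If $\liminf_{s\downarrow0}\omega(s)/s<\infty$, subdividing segments shows that $\nabla f_i$ is Lipschitz, so Theorem 2 applies. In every other case finite length can fail.

**Theorem 3.** *Let $\omega$ be nondecreasing with $\omega(s)/s\to\infty$ as $s\downarrow0$, and let $\beta>0$ and $\sigma\in(0,1)$. There is a quasiconvex $f:\mathbb R^2\to\mathbb R$ with*
$$\|\nabla f(p)-\nabla f(p')\|\le\omega(\|p-p'\|)\qquad(p,p'\in\mathbb R^2),$$
*for which the algorithm, with $C=\mathbb R^2$ and a suitable starting point, converges to a minimizer along a sequence of infinite length.*

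*Proof.* We may take $\beta=1$: construct the function for the modulus $\beta\omega$ and divide it by $\beta$. The sublevel sets will be rounded wedges, and the iterates will jump between their two sides.

Fix an even convex $C^2$ function $\psi$ with $\psi(s)=|s|$ for $|s|\ge1$. Then
$$\psi(s)\ge|s|,\qquad|\psi'|\le1,\qquad s\psi'(s)\ge0,\qquad0\le\psi(s)-s\psi'(s)\le1.$$
Let $b:(0,1]\to(0,\frac12]$ be continuous and nondecreasing; it is chosen in Step 4. Put $a(t)=\int_0^t(t-\tau)b(\tau)\,d\tau$. Then
$$a''=b,\qquad0<a'\le\tfrac12,\qquad0<a(t)\le\tfrac12t^2b(t).$$
The constants $c_1,c_2$, and those implied by $O(\cdot)$ in this proof, depend only on $\psi$.

*Step 1: the sublevel sets.* For $0<t\le1$ and $y\in\mathbb R$, put $s=y/(ta(t))$ and $S(y,t)=a(t)\psi(s)$. This function is convex in $y$, and
$$S_y=\frac{\psi'(s)}t,\qquad S_t=a'(t)\big(\psi(s)-s\psi'(s)\big)-\frac{a(t)}t\,s\psi'(s)\le\frac12.$$
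Thus $t-S(y,t)$ increases strictly with $t$. As $t\downarrow0$, it tends to $-\infty$ if $y\ne0$ and to $0$ if $y=0$. Define
$$h(x,y)=\inf\{t\in(0,1]:x+S(y,t)\le t\},$$
with $h=1$ when this set is empty.

For $0<t<1$, the set $\{h\le t\}=\{x+S(y,t)\le t\}$ is closed and convex. For $0<t\le1$, the set $\{h<t\}=\{x+S(y,t)<t\}$ is open. So $h$ is continuous and quasiconvex. It vanishes exactly on the ray $\{x\le0,\ y=0\}$.

On the open set $U=\{0<h<1\}$, write $t=h$, $D=1-S_t\ge\frac12$ and $\mathbf e=(0,1)^\top$. Implicit differentiation gives
$$\nabla h=\frac{(1,S_y)}D,\qquad D\,\nabla^2h=S_{yy}\,\mathbf e\mathbf e^\top+S_{yt}\big(\mathbf e\nabla h^\top+\nabla h\,\mathbf e^\top\big)+S_{tt}\,\nabla h\nabla h^\top.$$
We have $\partial s/\partial t=-s(1/t+a'/a)$ and $1/t+a'/a\le2/a$, and $\psi''$ vanishes for $|s|\ge1$. Hence
$$S_{yy}=O\Big(\frac1{t^2a}\Big),\qquad S_{yt}=O\Big(\frac1{ta}\Big),\qquad S_{tt}=O\Big(\frac1a\Big)\ \text{ for }|s|\le1.$$
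For $|s|\ge1$ we have $S=|y|/t$ and $D=1+|y|/t^2$, so $|S_{tt}|/D\le2/t\le2/a$. Therefore, on $U$,
$$\|\nabla h\|\le\frac3h,\qquad\|\nabla^2h\|=O\Big(\frac1{h^2a(h)}\Big). \tag{17}$$
In particular, $h^2$ is $6$-Lipschitz on $\mathbb R^2$.

*Step 2: the sequence.* Put $t_0=\frac12$, and write $a_k=a(t_k)$, $r_k=t_ka_k$ and $\delta_k=t_k-t_{k+1}$. Choose $t_{k+1}$ so that
$$\delta_k=a_k-a_{k+1}+t_k(r_k+r_{k+1}). \tag{18}$$
The left side is smaller than the right side at $\delta_k=0$. It is at least the right side at $\delta_k=4t_k^2a_k<t_k$, because $a'\le\frac12$. So there is a solution with
$$t_k^2a_k\le\delta_k\le4t_k^2a_k\le a_k.$$
It follows that $t_k\downarrow0$, and that $a(t)\ge a_k/2$ on $[t_{k+1},t_k]$.

Let $p^k=(t_k-a_k,\ (-1)^kr_k)$. Then $h(p^k)=t_k$ and
$$\nabla h(p^k)=\frac{(1,\ (-1)^k/t_k)}{1+a_k/t_k}.$$
By (18),
$$p^k-p^{k+1}=\alpha_k\nabla h(p^k),\qquad\text{where }\alpha_k=t_k(r_k+r_{k+1})(1+a_k/t_k)\le a_k.$$
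Moreover $r_k^2\le\|p^k-p^{k+1}\|^2\le8r_k^2$. The sequence converges to the origin. Its length is at least
$$\sum_kr_k\ge\frac14\sum_k\frac{\delta_k}{t_k}=\infty,$$
since $\prod_k(1-\delta_k/t_k)=\lim_kt_k/t_0=0$.

*Step 3: the function.* Define $\varphi$ on $[0,1]$ by $\varphi(0)=0$ and the following derivative. Let $\varphi'$ equal $\alpha_k$ at $t_k$, equal $16a_k$ at the midpoint of $[t_{k+1},t_k]$, vanish on $[\frac34,1]$, and be affine between these nodes. Then
$$0\le\varphi'(t)\le32a(t),\qquad|\varphi''(t)|\le32/t^2\quad\text{almost everywhere}. \tag{19}$$

The function $f=\varphi\circ h$ is quasiconvex and is minimized at the origin. It satisfies $\nabla f(p^k)=p^k-p^{k+1}$ and
$$f(p^k)-f(p^{k+1})\ge8a_k\delta_k\ge8r_k^2\ge\|\nabla f(p^k)\|^2.$$
Hence the unit step always passes (4), and the algorithm generates $\{p^k\}$.

*Step 4: the modulus.* The function $f$ is constant on $\{h>\frac34\}$. It is differentiable with zero gradient on $\{h=0\}$, since $0\le f\le8h^3$ and $h^2$ is Lipschitz. By (17) and (19), on $\{h>0\}$ we have $\|\nabla f\|\le48\,b(h)$, and the local Lipschitz constant of $\nabla f$ is at most $c_1/h^4$.

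Put $c_2=\max\{16c_1,96\}$. Since $\omega(s)/s\to\infty$, we can choose $b$ so that, for all $t\in(0,1]$,
$$b(t)\le t^2/8\qquad\text{and}\qquad\omega(d)\ge c_2t^{-4}d\quad\text{for }0<d\le b(t).$$

Let $t=h(p)\ge h(p')$ and $d=\|p-p'\|$. If $t=0$, both gradients vanish. If $t>0$ and $d>b(t)$, then
$$\|\nabla f(p)-\nabla f(p')\|\le96\,b(t)\le\omega(b(t))\le\omega(d).$$
If $t>0$ and $d\le b(t)$, then $h^2\ge t^2-6d\ge t^2/4$ on the segment $[p,p']$. Thus
$$\|\nabla f(p)-\nabla f(p')\|\le16c_1t^{-4}d\le\omega(d).\qquad\square$$

### 6.2 Comparison with the weighting method

It is observed in [3] that weighting can destroy both boundedness and quasiconvexity. The next example shows that Theorem 2 has no counterpart for weighted sums. Oscillating sequences for other objectives and methods are constructed in [8, 17].

**Proposition 2.** *Let $\beta>0$, $\sigma\in(0,1)$ and $C=[-1,1]\times\mathbb R$. There are pseudoconvex functions $f_1,f_2:\mathbb R^2\to\mathbb R$, with gradients Lipschitz on $C$, such that:*

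*i) from every starting point in $C$, the algorithm applied to $(f_1,f_2)$ converges with finite length to a weakly efficient point;*

*ii) $w_1f_1+w_2f_2$ is unbounded below on $C$ whenever $w_1\ne w_2$;*

*iii) $f_1+f_2$ attains its minimum on $C$, but the algorithm applied to it from a suitable starting point does not converge.*

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[1,2]$ and equal to $1$ on $[\frac54,\frac74]$. Let $q(t)$ equal $t^6$ on $[0,1]$, equal $2-t$ on $[1,2]$, and vanish elsewhere. For a small $\xi>0$, put
$$\mu(t)=\xi\sum_{j\ge1}(-8)^{-j}\chi(2^jt),\qquad u(t)=\int_0^t\big(|\mu'|+\xi^2q\big).$$
Implied constants below may depend on $\beta$, but not on $\xi$ or $j$.

The function $\mu$ is supported in $[0,1]$, where $\mu=O(\xi t^3)$ and $\mu'=O(\xi t^2)$. Both $\mu'$ and $u'$ are $O(\xi)$ and have Lipschitz constant $O(\xi)$. The function $u$ is bounded, vanishes for $t\le0$, and satisfies $u\ge|\mu|$.

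Let $\zeta(x)=x$ for $|x|\le1$, and $\zeta(x)=\operatorname{sign}(x)(2-1/|x|)$ otherwise. Put $f_2(x,y)=-y$, and let $f_1(x,y)$ be the unique solution $t$ of
$$y+\mu(t)\zeta(x)+\max\{|x|-1,0\}^2=t-u(t).$$
For small $\xi$, this defines a $C^1$ function. For fixed $t$, the left side is convex in $(x,y)$, because $|\mu|\le1$ and $|\zeta''|\le2$. It is smaller than the right side exactly where $f_1<t$. On $\{f_1=t\}$, its gradient is a positive multiple of $\nabla f_1$. Hence $f_1$ is pseudoconvex.

On $C$, write $t=f_1(x,y)$ and $\Gamma=u'(t)+\mu'(t)x\ge\xi^2q(t)$. Then
$$F:=f_1+f_2=u(t)+\mu(t)x,\qquad\nabla F=\frac{(\mu(t),\Gamma)}{1-\Gamma}.$$
So $F$ is bounded and nonnegative on $C$, and it vanishes where $t\le0$. Its gradient is $O(\xi)$-Lipschitz on $C$.

Item ii) follows from $w_1f_1+w_2f_2=w_1F+(w_1-w_2)y$. Since $f_1\ge y$ on $C$ and $f_2=-y$, every set $\{p\in C:f(p)\preceq f(p^0)\}$ is compact. So i) follows from Proposition 1 and Theorem 2.

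For iii), apply the algorithm to $F$ from a point of $C$ where $f_1=1$. Denote the iterates by $(x_k,y_k)$, and the corresponding values of $t$ and $\Gamma$ by $t_k$ and $\Gamma_k$. For small $\xi$, Lemma 3 i), which does not use quasiconvexity, shows that every unit step is accepted. Thus
$$x_{k+1}=P_{[-1,1]}\Big(x_k-\frac{\beta\mu(t_k)}{1-\Gamma_k}\Big),\qquad y_{k+1}=y_k-\frac{\beta\Gamma_k}{1-\Gamma_k},$$
where $P_{[-1,1]}$ is the projection onto $[-1,1]$. By (2), the decrease of $F$ in one step is $O(\|\nabla F\|^2)$. Since $t=y+F$, we obtain
$$\beta\Gamma_k\le t_k-t_{k+1}=O\big(\Gamma_k+\mu(t_k)^2\big). \tag{20}$$
For small $\xi$ and $0<t_k\le1$, this gives $\beta\xi^2t_k^6\le t_k-t_{k+1}\le t_k/8$. Hence $t_k\downarrow0$. Also, for each $j\ge1$, the first $t_k$ that is at most $\frac742^{-j}$ exceeds $\frac322^{-j}$.

On the interval $[\frac542^{-j},\frac742^{-j}]$ we have $\mu=\xi(-8)^{-j}$ and $\Gamma=O(\xi^264^{-j})$. By (20), at least a constant multiple of $32^j/\xi^2$ consecutive values $t_k$ lie in this interval. At each of these steps, $x_k$ either moves by at least $\beta\xi8^{-j}$ towards $(-1)^{j+1}$ or lands on it. For large $j$ it must therefore reach $(-1)^{j+1}$. So $x_k$ takes each of the values $1$ and $-1$ infinitely often. $\square$
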